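# Order-optimal linear modification steps for multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A warm start for an interior point method needs a modification step that restores feasibility while changing every variable by only a small fraction of its value. The usual least squares step can exceed the smallest such step by a factor of order $\sqrt N$ on a scenario tree with $N$ nodes. We prove that every stochastic linear program with $T$ stages and $n$ variables per node has a linear rule for the primal step that loses only a factor $O(T\sqrt n)$, whatever the matrices and the number of scenarios. No linear rule does better in the worst case. The rule is computed in $\mathrm{poly}(T,n)\log N$ sweeps of the tree, in exact real arithmetic. As a consequence, problems with bounded variables are solved on any tree with work $N\,\mathrm{poly}(n,\log N,1/\varepsilon)$ and parallel time $\mathrm{poly}(n,\log N,1/\varepsilon)$. All equations then hold exactly, and the errors in the cost and in each individual bound are at most $\varepsilon$ times the corresponding range. No condition number or recourse assumption is needed. The results extend to matrices of small treewidth.

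## 1 Introduction

Interior point methods (IPMs) exploit the structure of a multistage stochastic program by solving each Newton system with a recursion over the scenario tree [4, 26]. Warm-start techniques aim to reduce the number of these systems. Colombo, Gondzio and Grothey [7] build a starting point from a reduced tree, and Colombo and Grothey [8] improve it by solving the scenario subproblems. The point obtained is not primal–dual feasible, so a *modification step* [12, 28] has to absorb the residual without reaching the boundary.

The analysis in [8] covers two stages. Its constants involve the number of scenarios, Renegar's condition number, and Dikin's bound on weighted projections under the worst choice of weights. This leaves a basic question open. If a starting point *can* be repaired by a small relative change of every variable, can such a change be found with a number of passes over the tree that hardly depends on its size or its data?

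We show that it can. The *loss* of a linear rule is the largest ratio between the size of its step and the size of the best step, both in the maximum norm. For $T$ stages, $N$ nodes and $n$ variables per node we prove the following.

- A decomposition scheme computes a rule for the primal step with loss at most $1+3T\sqrt n$, in $\mathrm{poly}(T,n)\log N$ sweeps (Theorem 6).
- Loss arbitrarily close to $1+T\sqrt n$, or smaller, is achieved by least squares with suitable diagonal weights (Theorem 7, an existence result).
- On some binary trees every linear rule has loss at least $T\sqrt n/16-1$ (Theorem 8).
- On any tree, both the primal and the dual step have rules with loss $O(\sqrt n\log N)$. Steps within a factor $1+\varepsilon$ of the best are found in parallel time $\mathrm{poly}(n,\log N,1/\varepsilon)$ (Theorem 10).
- The rule is also a preconditioner. Once it is known, a problem with bounded variables is solved to accuracy $\varepsilon$ in every scenario, relative to the ranges of the variables, in $\tilde O(Tn/\varepsilon)$ sweeps (Theorem 12).

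The first three results determine the worst projection constant of a tree-structured subspace of $\ell_\infty$ up to an absolute factor. For one stage the upper bound is the theorem of Kadec and Snobar [16], and suitable weights come from optimal design [18, 21]. Applying that theorem stage by stage multiplies the losses, which gives a bound of the form $O(\sqrt n)^T$. Our main point is that the losses can be made to add.

For general matrices, approximate $\ell_\infty$ regression takes a number of least squares solves that grows like the cube root of the number of rows [6] or of the rank [14]. IPMs need about the square root of the rank [20]. All these quantities grow polynomially with $N$. Dong, Lee and Ye [11] solve linear programs of small treewidth to high accuracy with nearly linear work, but use about $\sqrt N$ successive iterations. The bounds for stochastic dual dynamic programming involve Lipschitz constants and are exponential in the state dimension [19]. We know of no earlier method for arbitrary matrices on a tree that combines nearly linear work with parallel time polynomial in $n$, $\log N$ and $1/\varepsilon$.

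Our closest model is the theory of undirected flows. There, oblivious routings [13, 25] play the part of linear modification steps, and related preconditioners give fast parallel algorithms [1]. Those constructions use cuts, trees and electrical flows of graphs, and do not apply to general recourse matrices.

Section 2 sets up the problem, and Section 3 describes the scheme. Section 4 contains its analysis and the lower bound. Section 5 gives the consequences for warm starts and for solving the complete problem. Section 6 lists open questions.

## 2 Stochastic programming and modification steps

Consider a scenario tree with $N\ge2$ nodes and $T$ stages. We write $a(v)$ for the parent of $v$, and $v\preceq u$ if $v$ is $u$ or an ancestor of $u$. The deterministic equivalent is

$$\min\ \sum_v \pi_v c_v^\top x_v\qquad\text{s.t.}\quad C_vx_{a(v)}+W_vx_v=h_v,\quad x_v\ge0\quad\text{for all }v, \tag{1}$$

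where $x_v$ has at most $n$ components and the term $C_vx_{a(v)}$ is absent at the root. We abbreviate the equations as $Ax=b$ and the objective as $c^\top x$.

### 2.1 Modification steps

Let $\bar x,\bar s>0$ be the primal variables and dual slacks of a starting point. Write $\bar X,\bar S$ for the corresponding diagonal matrices. A primal step satisfies $A(\bar x+\Delta x)=b$. A dual step satisfies $A^\top\lambda+\bar s+\Delta s=c$ for some $\lambda$.

The relative steps $\bar X^{-1}\Delta x$ and $\bar S^{-1}\Delta s$ range over translates of the subspaces $\bar X^{-1}\ker A$ and $\bar S^{-1}\operatorname{range}A^\top$. In both cases we therefore face the problem

$$\min\ \|z\|_\infty\qquad\text{s.t.}\quad z\in z_0+L, \tag{2}$$

for a subspace $L\subseteq\mathbb R^m$. A step with $\|z\|_\infty<1$ can be taken in full.

A *linear rule* chooses a point of $z_0+L$ that depends linearly on the residual. It has the form $(I-P)z_0$, where $P$ is a projection onto $L$. This point is the same for all $z_0$ in one translate, so the loss of the rule equals $\|I-P\|_\infty$. The loss thus differs from $\|P\|_\infty$ by at most one. Here the matrix norm is the largest $\ell_1$ norm of a row.

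The weighted least squares step of [28], used in [8], takes the orthogonal projection in these relative coordinates. It can be poor even with two stages. If $L$ is spanned by $(1,S^{-1/2},\dots,S^{-1/2})\in\mathbb R^{S+1}$, the first row of that projection has $\ell_1$ norm $(1+\sqrt S)/2$.

In Section 5 we use the following known result. The notation $\tilde O$ hides factors polylogarithmic in the dimensions and in $1/\varepsilon$.

**Proposition 1** (Sherman [27]; Jambulapati and Tian [15]). *Let $\|M\|_\infty\le\Lambda$, where $\Lambda\ge1$. The function $\max_i(My+f)_i$ can be minimised over $\|y\|_\infty\le1$ to additive accuracy $\varepsilon\in(0,1)$ in $\tilde O(\Lambda/\varepsilon)$ iterations. Each iteration uses a constant number of products with $M$, its entrywise absolute value and their transposes, together with coordinatewise operations and sums.*

### 2.2 Tree systems

A *tree system of dimension $d$* has a state $x_v\in\mathbb R^{d_v}$, $d_v\le d$, at each node. Its equations and outputs are

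$$C_vx_{a(v)}+W_vx_v=0,\qquad z_v=B_vx_v. \tag{3}$$

Its *output space* $L\subseteq\mathbb R^m$ consists of all vectors $z=(z_v)_v$ obtained in this way. The primal step for (1) corresponds to $B_v=\bar X_v^{-1}$ and $d=n$. We assume that dependent equations at each node have been deleted, so that at most $2d$ remain.

Let $I_v$ be the set of output coordinates in the subtree of $v$. Let $L_v\subseteq\mathbb R^{I_v}$ be the output space of this subtree when the equations of $v$ itself are dropped. We call a solution of that subsystem an *extension* of its state $x_v$.

A *sweep* is one pass from the leaves to the root and back. In it, $\mathrm{poly}(T,d)$ numbers cross each edge, and $\mathrm{poly}(T,d)$ operations are spent per node and per output. Messages from children are combined by associative operations. A sweep therefore takes work $(N+m)\,\mathrm{poly}(T,d)$ and parallel time $\mathrm{poly}(T,d)\log(N+m)$. We count exact real operations, including roots, exponentials and logarithms.

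**Lemma 1.** *One sweep transforms a tree system, without changing $L$ or increasing $d$, so that at every node $v$:*

1. *$W_v$ has full row rank;*
2. *if $B_vx=0$ and $C_ux=0$ for all children $u$ of $v$, then $x=0$.*

*In this normal form every state has an extension, and an extension is determined by its output.*

*Proof.* Process the nodes from the leaves upwards. At $v$, first restrict the state to the subspace defined by the equations passed up by its children.

Let $U$ be the common kernel of the maps in condition 2. Take the state modulo $U$ and the equations of $v$ modulo $W_vU$. This preserves $L$, because adding an element of $U$ to $x_v$ affects neither the outputs nor the children.

Finally, use row operations to split the equations of $v$ into a group in which $W_v$ has full row rank and a group involving only $x_{a(v)}$. Pass the second group to the parent.

By condition 1, any state can be extended one node at a time. If an extension of $x_v$ has zero output, then by induction its states below $v$ vanish. Hence $C_ux_v=0$ for all children $u$, and $x_v=0$ by condition 2. □

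The same elimination, applied with right-hand sides, finds a solution of $Ax=b$ or shows that there is none. From now on systems are in normal form. For $z\in L_v$ and $u\succeq v$, we write $x_u(z)$ for the state at $u$ of the extension with output $z$.

## 3 Decomposition scheme

The scheme repairs the decisions from the root downwards, and each node solves a small recourse problem given its parent's decision. An error made near the root could be amplified at every later stage. We prevent this through the choice of norm in the recourse problems.

For a matrix $Y$ with rows $Y_i$, put $\|Y\|_{p,2}=\|(\|Y_i\|_2)_i\|_p$. Also put $\langle V,Y\rangle=\operatorname{tr}V^\top Y$.

Let $Z_v$ be a matrix with $d_v$ columns, all in $L_v$. For $u\succeq v$, let $Z_{vu}$ be the matrix of the states of these columns at $u$. We call $(Z_v,Q_v)$ a *design of quality $\alpha$* at $v$ if

$$\|Z_v\|_{\infty,2}\le1,\qquad \|Q_vr\|_2\le\alpha\|r\|_\infty\ \ (r\in\mathbb R^{I_v}),\qquad Z_{vv}Q_vz=x_v(z)\ \ (z\in L_v). \tag{4}$$

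So $Z_v$ extends an ellipsoid of states through the subtree with outputs of size at most one, and $Z_{vv}Q_v$ estimates the state from the outputs. The last condition makes $Z_{vv}$ invertible. If $d_v=0$, the design is empty. No compatibility between the designs of different nodes is required.

### 3.1 A decomposition-based modification step

Given designs at all nodes, define

$$M_u=\sum_{v\preceq u}Z_{vu}Z_{vu}^\top\succ0,\qquad G_u=M_uW_u^\top(W_uM_uW_u^\top)^{-1},\qquad N_u=I-G_uW_u. \tag{5}$$

If $u$ has no equations, then $G_u$ is empty and $N_u=I$. For vectors $\xi_u\in\mathbb R^{d_u}$, compute from the root downwards

$$x_u=-G_uC_ux_{a(u)}+N_uZ_{uu}\xi_u, \tag{6}$$

and let $\Phi\xi$ be the resulting output. Let $Qr$ be the vector with blocks $Q_ur_{I_u}$. Our projection is $P=\Phi Q$.

In (6), $x_u$ is the solution of the recourse equations closest to the estimate $Z_{uu}\xi_u$ in the norm given by $M_u^{-1}$. The matrix $M_u$ records how all the ancestors of $u$ may move its state.

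The designs are built from the leaves upwards. A crude design at $v$ already gives a moderately good projection on its subtree. That projection is used to improve the design and is then discarded, so errors do not build up between stages. Similar bootstrapping is used for flows in [22, 24].

**Algorithm 1** Decomposition-based modification step

**Require:** A tree system in normal form and a vector $z_0$.

1. **for** $t=T,\dots,1$, and all nodes $v$ of stage $t$ in parallel, **do**
2. &emsp;Combine the designs of the children into a crude design at $v$ (Lemma 3).
3. &emsp;Form the projection onto $L_v$ by applying (5) and (6) to the subtree of $v$.
4. &emsp;Use it to refine the design at $v$ to quality $3\sqrt d$ (Lemmas 4 and 5).
5. **end for**
6. Form $\Phi$ and $Q$ for the complete tree, and return $z_0-\Phi Qz_0$.

## 4 Theoretical analysis

### 4.1 Results for given designs

The next lemma is the reason why losses add. One may think of the $Z_v$ as independent random policies, whose sum has covariance $M_u$ at node $u$. Recursion (6) replaces that sum by a memoryless policy whose covariance is no larger. This is a second-moment version of the passage to memoryless rules in Markov decision processes [9].

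**Lemma 2.** *Suppose all designs have quality $\alpha$. Then $\operatorname{range}\Phi\subseteq L$ and $\|\Phi\|_{\infty,2}\le\sqrt T$, and each row of $\Phi$ has at most $Td$ nonzero entries. Moreover, $P=\Phi Q$ is a projection onto $L$ with $\|P\|_\infty\le\alpha T$.*

*Proof.* Since $W_uG_u=I$ and $W_uN_u=0$, the states (6) satisfy (3). Hence $\Phi\xi\in L$.

Let $z\in L$ and $\xi=Qz$. By (4), $Z_{uu}\xi_u=x_u(z)$, and by (3),

$$N_ux_u(z)=x_u(z)+G_uC_ux_{a(u)}(z).$$

By induction from the root, (6) returns the states $x_u(z)$. Thus $Pz=z$.

Write (6) as $x_u=\Psi_u\xi$. The matrix $\Psi_u$ involves only the blocks $\xi_v$ with $v\preceq u$, which gives the count of nonzero entries. We claim that

$$\Psi_u\Psi_u^\top\preceq M_u. \tag{7}$$

Let $a=a(u)$. For $v\preceq a$, the columns of $Z_v$ satisfy the equations of $u$, so $C_uZ_{va}=-W_uZ_{vu}$. Therefore

$$C_uM_aC_u^\top=\sum_{v\preceq a}W_uZ_{vu}Z_{vu}^\top W_u^\top\preceq W_uM_uW_u^\top.$$

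The two terms of (6) involve different blocks of $\xi$. Assuming (7) at $a$, we obtain

$$\begin{aligned}\Psi_u\Psi_u^\top&=G_uC_u\Psi_a\Psi_a^\top C_u^\top G_u^\top+N_uZ_{uu}Z_{uu}^\top N_u^\top\\&\preceq G_uW_uM_uW_u^\top G_u^\top+N_uM_uN_u^\top=M_u.\end{aligned}$$

The last equality follows from $G_uW_u+N_u=I$ and $N_uM_uW_u^\top=0$. At the root the first term is absent and the same estimate applies. This proves (7).

Let $\beta^\top$ be the row of $B_u$ giving output $i$. By (7) and (4),

$$\|\Phi_i\|_2^2\le\beta^\top M_u\beta=\sum_{v\preceq u}\|\beta^\top Z_{vu}\|_2^2\le T.$$

Consequently,

$$|(Pr)_i|\le\sqrt T\Big(\sum_{v\preceq u}\|Q_vr_{I_v}\|_2^2\Big)^{1/2}\le\alpha T\|r\|_\infty.\qquad□$$

### 4.2 Results for approximate subproblem solutions

We now compute the designs, starting with the crude one.

**Lemma 3.** *Given designs of quality $3\sqrt d$ at the children of $v$, a design of quality $6d^2$ at $v$ can be found in $O(d^3)$ sweeps of its subtree.*

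*Proof.* For a child $u$, the matrix $A_u=W_uZ_{uu}$ has full row rank. Put $R_u=-A_u^+C_u$, where $A_u^+$ is the pseudoinverse. Then $A_uR_u=-C_u$. So a state $x$ at $v$ has the extension with outputs $B_vx$ at $v$ and $Z_uR_ux$ on each $I_u$.

List the rows of $B_v$ and of all the $R_u$ as linear functionals of $x$. For $z\in L_v$ we have $A_uQ_uz_{I_u}=-C_ux_v(z)$, and hence

$$R_ux_v(z)=A_u^+A_uQ_uz_{I_u}.$$

The matrix $A_u^+A_u$ is an orthogonal projection. Each listed functional $f$ therefore has an explicit representation $f(x_v(z))=p_f^\top z$ on $L_v$, with $\|p_f\|_1\le3\sqrt d$.

By condition 2 of Lemma 1, the functionals span the dual of the state space. Choose $d_v$ of them, forming a matrix $S$, such that every listed functional is a combination of these with coefficients in $[-2,2]$. This is an approximate barycentric spanner. The algorithm of [2] finds one with $O(d^2\log 2d)$ linear maximisations over the list.

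Let $Z_v\xi$ be the above extension of $x=S^{-1}\xi/(2d)$. Each listed functional satisfies

$$|f(x)|\le\|\xi\|_1/d\le\|\xi\|_2/\sqrt d.$$

Hence $\|R_ux\|_2\le\|\xi\|_2$, and all outputs have absolute value at most $\|\xi\|_2$. This says that $\|Z_v\|_{\infty,2}\le1$.

Let $Q_v$ have the rows $2d\,p_f^\top$ for the chosen $f$. Then $Z_{vv}Q_vz=x_v(z)$ on $L_v$, and $\|Q_vr\|_2\le2d\cdot\sqrt d\cdot3\sqrt d\,\|r\|_\infty$. □

Any projection of moderate norm allows linear subproblems to be solved with a small *relative* duality gap. The method below is mirror descent [23].

**Lemma 4.** *Let $P$ be a projection onto a subspace $L\subseteq\mathbb R^m$ with $\|P\|_\infty\le\rho$, where $\rho\ge1$. Let $\Gamma\in\mathbb R^{m\times k}$ and $\varepsilon\in(0,1)$. With $O(\rho^4\varepsilon^{-2}\log2m)$ applications of $P$ and $P^\top$ to $m\times k$ matrices, one finds $Y$ and $V$ such that the columns of $Y$ lie in $L$, those of $V-\Gamma$ lie in $L^\perp$, and*

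$$\|Y\|_{\infty,2}\le1,\qquad\langle\Gamma,Y\rangle\ge(1-\varepsilon)\|V\|_{1,2}.$$

*Proof.* We may replace $\Gamma$ by $P^\top\Gamma$, since the columns of the difference lie in $L^\perp$. If now $\Gamma=0$, return zero matrices. Otherwise scale so that $\|\Gamma\|_{1,2}=1$. Every admissible $V$ has $P^\top V=\Gamma$, and thus $\|V\|_{1,2}\ge1/\rho$.

Put $q=\max(2,\ln m)$, $D=e(1+\rho)$ and $\psi(S)=\frac12\|S\|_{q,2}^2$. We use the standard smoothness inequality for $\ell_q(\ell_2)$, which follows from that for $L_q$ [3]:

$$\psi(S+S')\le\psi(S)+\langle\nabla\psi(S),S'\rangle+\tfrac q2\|S'\|_{q,2}^2.$$

Let $K=\lceil qD^2\rho^2/\varepsilon^2\rceil$, $\eta=1/(D\sqrt{qK})$ and $S_0=0$. For $j=0,\dots,K-1$ set

$$V_j=\Gamma-\eta(I-P)^\top\nabla\psi(S_j),\qquad S_{j+1}=S_j+(I-P)Y_j,$$

where $Y_j$ is $V_j$ with its nonzero rows scaled to unit length. Each $V_j$ is admissible. Also $\langle V_j,Y_j\rangle=\|V_j\|_{1,2}$ and $\|(I-P)Y_j\|_{q,2}\le D$. Therefore

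$$\eta\big(\psi(S_{j+1})-\psi(S_j)\big)\le\langle\Gamma,Y_j\rangle-\|V_j\|_{1,2}+\tfrac12\eta qD^2.$$

Let $V$ be the $V_j$ of smallest norm, and call this norm $\nu$. Since $V_0=\Gamma$, we have $1/\rho\le\nu\le1$. Let $\bar Y$ be the average of the $Y_j$, and put $\delta=\|(I-P)\bar Y\|_{\infty,2}$. Then $\psi(S_K)\ge K^2\delta^2/2$. Averaging over $j$ gives

$$\langle\Gamma,\bar Y\rangle\ge\nu+\tfrac12\eta K\delta^2-\tfrac12\eta qD^2\ge\nu(1+\delta)-\frac1{2\eta K}-\tfrac12\eta qD^2=\nu(1+\delta)-D\sqrt{q/K}.$$

Take $Y=P\bar Y/(1+\delta)$. Then $\|Y\|_{\infty,2}\le1$ and $\langle\Gamma,Y\rangle\ge\nu-\varepsilon/\rho\ge(1-\varepsilon)\nu$. □

The refinement increases a determinant, in the manner of Khachiyan's rounding algorithm [17]. When it stops, the dual solution of the last subproblem is the estimator we need.

**Lemma 5.** *Suppose we have a design of quality $6d^2$ at $v$ and a projection onto $L_v$. Then $O(d^4)$ calls of Lemma 4, each with $\varepsilon\ge1/(4d)$, give a design of quality $3\sqrt d$ at $v$.*

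*Proof.* Put $k=d_v\ge1$, and let $(Z^0,Q^0)$ be the given design. The matrix $F=Z^0_{vv}Q^0$ satisfies $Fz=x_v(z)$ on $L_v$.

We maintain a matrix $Z$ with $k$ columns in $L_v$, with $\|Z\|_{\infty,2}\le1$ and $FZ$ invertible. Initially $Z=Z^0$. In each round, apply Lemma 4 with

$$\Gamma^\top=(FZ)^{-1}F,\qquad\varepsilon=\frac1{2(k+1)}.$$

*Case 1: $\|V\|_{1,2}>k+1$.* The matrix $E=(FZ)^{-1}FY$ has trace $\langle\Gamma,Y\rangle\ge k+\frac12$. Hence $\operatorname{tr}EE^\top\ge(\operatorname{tr}E)^2/k\ge k+1$.

Let $\gamma=1/(4k^2)$ and $\tilde Z=[\sqrt{1-\gamma}\,Z,\ \sqrt\gamma\,Y]$. Compute a Cholesky factorisation $(F\tilde Z)(F\tilde Z)^\top=RR^\top$, and replace $Z$ by

$$Z'=\tilde Z(F\tilde Z)^\top R^{-\top}.$$

The matrix $(F\tilde Z)^\top R^{-\top}$ has orthonormal columns, so $\|Z'\|_{\infty,2}\le1$. Also $FZ'=R$. Thus

$$\frac{\det(FZ')^2}{\det(FZ)^2}=\det\big((1-\gamma)I+\gamma EE^\top\big)\ge(1-\gamma)^{k-1}(1+\gamma k).$$

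The logarithm of the right side is at least

$$-(k-1)(\gamma+\gamma^2)+\gamma k-\tfrac12\gamma^2k^2\ \ge\ \gamma-\gamma^2k^2\ \ge\ \frac1{8k^2}.$$

On the other hand, $(FZ^0)^{-1}FZ=Q^0Z$ always has spectral norm at most $6d^2$. Case 1 therefore occurs at most $16k^3\ln(6d^2)$ times.

*Case 2: $\|V\|_{1,2}\le k+1$.* We stop and return $(Z,V^\top)$. On $L_v$ we have $V^\top z=(FZ)^{-1}x_v(z)$. This is the last condition of (4), and it also gives $V^\top Z=I$.

Write the rows of $V$ as $w_ig_i^\top$ with $w_i\ge0$ and $\|g_i\|_2=1$. Write the rows of $Z$ as $\zeta_i^\top$. Then $\sum_iw_i\le k+1$ and $\sum_iw_ig_i\zeta_i^\top=I$. Taking the trace gives

$$\sum_iw_i\|g_i-\zeta_i\|_2^2\le2(k+1)-2k=2.$$

For a unit vector $y$, let $\tau\ge0$ be defined by $\tau^2=\sum_iw_i(y^\top g_i)^2$. By the Cauchy–Schwarz inequality,

$$\tau^2-1=\sum_iw_i(y^\top g_i)\,y^\top(g_i-\zeta_i)\le\sqrt2\,\tau,$$

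so $\tau<2$. For $\|r\|_\infty\le1$ it follows that

$$|y^\top V^\top r|\le\sum_iw_i|y^\top g_i|\le\tau\sqrt{k+1}\le3\sqrt k.\qquad□$$

**Theorem 6.** *For any tree system with $T$ stages, dimension $d$ and $m$ outputs, Algorithm 1 computes $\Phi$ and $Q$ deterministically in $O(T^5d^{14}\log2m)$ sweeps. The matrix $P=\Phi Q$ is a projection onto $L$, and*

$$\|P\|_\infty\le3T\sqrt d,\qquad\|\Phi\|_\infty\le T\sqrt d,\qquad\|Q\|_\infty\le3\sqrt d.$$

*Each later product with $P$, $\Phi$, $|\Phi|$ or their transposes takes one sweep.*

*Proof.* Each output stores its row of $Z_v$ and its column of $Q_v$ for the at most $T$ nodes $v$ above it. It also stores its row of $\Phi$. Partial sums of $Qr$ pass upwards, and the blocks $\xi_v$ pass downwards, with at most $Td$ numbers per edge. The transposed products are computed in the same way.

The blocks $Z_{vu}$ are obtained by applying $Z_{uu}Q_u$ to the rows of $Z_v$ indexed by $I_u$. So (5) and $\Phi$ are formed in $O(1)$ sweeps.

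When $v$ is processed, all nodes below it have designs of quality $3\sqrt d$. Lemmas 3 and 2 give a projection onto $L_v$ of norm at most $\rho=6Td^2$. By Lemmas 4 and 5, the refinement takes

$$O(d^4\cdot\rho^4d^2\log2m)=O(T^4d^{14}\log2m)$$

sweeps of the subtree. The subtrees of one stage are disjoint and are handled together. Summing over the stages gives the count. The norm bounds follow from Lemma 2 with $\alpha=3\sqrt d$. □

### 4.3 Diagonal weights and a lower bound

Dikin's constant, used in [8], is a supremum over all diagonal weights, and it cannot be bounded in terms of the dimensions. The *best* diagonal weights behave quite differently. For $w>0$, let $P_w$ be the projection onto $L$ that is orthogonal for the norm $\|z\|_w^2=\sum_iw_iz_i^2$.

**Theorem 7.** *For every tree system with $T$ stages and dimension $d$,*

$$\inf_{w>0}\|P_w\|_\infty\le T\sqrt d.$$

*Proof.* Assume $L\ne0$. Let $L_v^0\subseteq L$ consist of the outputs of solutions whose states vanish outside the subtree of $v$. Those with $x_v=0$ form the sum of the spaces $L_u^0$ over the children $u$. Let $U_v$ be the $w$-orthogonal complement of this sum in $L_v^0$.

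Then $\dim U_v\le d$, the space $U_v$ is supported on $I_v$, and $L$ is the $w$-orthogonal sum of the $U_v$. Let $\Pi_v$ be the $w$-orthogonal projection onto $U_v$, and put

$$\sigma_{iv}=(\Pi_v)_{ii}\ge0,\qquad\omega_v=\sum_{i\in I_v}w_i,\qquad\tau_i=\sum_v\omega_v\sigma_{iv}.$$

These are continuous in $w>0$, because $\Pi_v$ is a difference of $w$-orthogonal projections onto fixed subspaces. If $\sum_iw_i=1$, then

$$0<\sum_i\tau_i=\sum_v\omega_v\dim U_v\le dT.$$

Fix $\theta\in(0,1)$. The map with components $\theta/m+(1-\theta)\tau_i/\sum_j\tau_j$ sends the compact convex set $\{w:\sum_iw_i=1,\ w_i\ge\theta/m\}$ into itself. By Brouwer's theorem it has a fixed point. There, $\tau_i\le w_i\,dT/(1-\theta)$ for all $i$.

Let $\|r\|_\infty\le1$. Expanding in a $w$-orthonormal basis of $U_v$ gives

$$|(\Pi_vr)_i|\le\sqrt{\sigma_{iv}/w_i}\;\|\Pi_vr\|_w\le\sqrt{\omega_v\sigma_{iv}/w_i}.$$

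At most $T$ nodes $v$ have $i\in I_v$. Hence $|(P_wr)_i|\le\sqrt{T\tau_i/w_i}\le T\sqrt{d/(1-\theta)}$. Now let $\theta\to0$. □

For the lower bound we combine two classical examples, a martingale transform and a Hadamard matrix, by trace duality. Growth linear in the depth is also known for the cycle spaces of diamond graphs [10].

**Theorem 8.** *For all $T\ge2$ and $d\ge4$ there is a system of dimension at most $d$, on a complete binary tree with at most $T$ stages and with all $B_v=I$, such that every projection $P$ onto $L$ satisfies*

$$\|P\|_\infty\ge T\sqrt d/16.$$

*Proof.* Let $h$ be the largest odd integer with $h\le T-1$. Let $k$ be the largest power of two with $2k\le d$. The Sylvester–Hadamard matrix $H$ of order $k$ is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=kI$. Its eigenspace $\mathcal H$ for the eigenvalue $\sqrt k$ therefore has dimension $k/2$.

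Take the binary tree with leaves $\{0,1\}^h$. Every node has a variable $p_v\in\mathbb R^k$, and every inner node also has $q_v\in\mathbb R^k$. The equations are:

- $p_v=0$ at the root;
- $q_v\in\mathcal H$ at even depths, and $q_v=0$ at odd depths;
- the two children of $v$ have the $p$-values $p_v+q_v$ and $p_v-q_v$.

Let $E_j$ be the operator that averages over leaves with the same first $j$ bits. Define the orthogonal projection

$$P_0=\sum_{j\text{ odd}}(E_j-E_{j-1})=\sum_{j=0}^h(-1)^{j+1}E_j.$$

The leaf values of the solutions form the space $L'=\operatorname{range}P_0\otimes\mathcal H$.

All other variables are averages or half-differences of averages of leaf values. These formulas define a map $J$ on arbitrary leaf vectors, with $\|J\|_\infty=1$ and $JL'=L$. Applying $J$, then $P$, and then restricting to the leaves gives a projection $P'$ onto $L'$ with $\|P'\|_\infty\le\|P\|_\infty$.

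If two leaves have a longest common prefix of length $\ell$, their entry in $P_0$ is

$$2^{-h}\big((-2)^{\ell+1}-1\big)/3.$$

Its absolute value is at least $2^{\ell-h-1}$. A row has $2^{h-\ell-1}$ such entries for each $\ell<h$, and one for $\ell=h$. So every row has $\ell_1$ norm at least $(h+2)/4\ge T/4$.

Let $\Omega_0$ have the entries $2^{-h}\operatorname{sign}(P_0)_{ij}$. They depend only on $\ell$, so $\Omega_0$ is a linear combination of the $E_j$ and commutes with $P_0$. The row estimate gives $\operatorname{tr}\Omega_0P_0\ge T/4$.

The matrix $\Omega=\Omega_0\otimes(H/k)$ maps $L'$ into itself. Hence

$$\operatorname{tr}\Omega P'=\operatorname{tr}(\Omega|_{L'})\ge\frac T4\cdot\frac{\sqrt k}2\ge\frac{T\sqrt d}{16}.$$

Finally, $\Omega$ has order $k2^h$ and entries $\pm1/(k2^h)$. Therefore $\operatorname{tr}\Omega P'\le\|P'\|_\infty$. □

Because $B_v=I$, this system is the primal modification problem of an instance of (1), started from the all-ones point.

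## 5 Consequences for warm starts and for the complete problem

In this section each node has at most $d$ outputs, as is the case for (1). We first remove the dependence on the horizon and include the dual step.

**Lemma 9.** *Let $L$ be the output space of a tree system with $N$ nodes and dimension $d$. Then $L$ and $L^\perp$ are output spaces of tree systems with $O(N)$ nodes, dimension $O(d)$ and $O(\log N)$ stages. These can be constructed with work $N\,\mathrm{poly}(d,\log N)$ and parallel time $\mathrm{poly}(d,\log N)$.*

*Proof.* Consider a homogeneous linear system with outputs. A tree decomposition arranges its variables in bags on a tree, so that the variables of each equation or output share a bag, and the bags containing any one variable are connected.

Such a decomposition gives a tree system. The state of a node is a copy of its bag, shared variables are equated with those of the parent, and each equation or output is assigned to one bag.

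For $L$, use the bags $(x_{a(v)},x_v)$. A vector $y$ belongs to $L^\perp$ exactly when there are multipliers with

$$B_v^\top y_v=W_v^\top\lambda_v+\sum_{u:\,a(u)=v}C_u^\top\lambda_u\qquad\text{for all }v.$$

Order the children $u_1,\dots,u_r$ of $v$, and introduce partial sums $g_0=0$ and $g_j=g_{j-1}+C_{u_j}^\top\lambda_{u_j}$. Use a path of bags $(g_{j-1},g_j,\lambda_{u_j})$ ending in $(g_r,\lambda_v,y_v)$. Attach the final bag of $u_j$ to the $j$-th bag of this path.

In both cases there are $O(N)$ bags of size $O(d)$. The tree contraction of Bodlaender and Hagerup [5] converts such a decomposition into one of depth $O(\log N)$, with $O(N)$ bags at most three times as large. It runs within the stated bounds. □

**Theorem 10.** *Let $L$ be the output space of a tree system with $N$ nodes, dimension $d$ and any number of stages, or the orthogonal complement of such a space. With work $N\,\mathrm{poly}(d,\log N,1/\varepsilon)$ and parallel time $\mathrm{poly}(d,\log N,1/\varepsilon)$ one can compute:*

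1. *a projection $P$ onto $L$, in factored form, with $\|P\|_\infty=O(\sqrt d\log N)$;*
2. *a point of $z_0+L$ whose $\ell_\infty$ norm is at most $1+\varepsilon$ times the minimum;*
3. *a point of $z_0+L$ whose $\ell_1$ norm is at most $1+\varepsilon$ times the minimum.*

*The order $\sqrt d\log N$ in part 1 is best possible.*

*Proof.* Part 1 follows from Lemma 9 and Theorem 6. Its optimality follows from Theorem 8, where $T=\Theta(\log N)$.

For part 2, let $\rho$ and $\alpha$ be the bounds on $\|P\|_\infty$ and $\|Q\|_\infty$ from Theorem 6. Put $z_1=(I-P)z_0$. If $z_1=0$ we are done, and otherwise we scale so that $\|z_1\|_\infty=1$. Every $z\in z_0+L$ satisfies

$$z=z_1+\Phi Qz. \tag{8}$$

The minimum in (2) lies in $[1/(1+\rho),1]$. By (8), it equals the minimum of $\|z_1+\alpha\Phi y\|_\infty$ over $\|y\|_\infty\le1$. Apply Proposition 1 with accuracy $\varepsilon/(1+\rho)$.

For part 3, apply Lemma 4 to the subspace $L^\perp$, with $\Gamma=z_0$ and accuracy $\varepsilon/2$. It returns $V\in z_0+L$ and $Y\in L^\perp$. For all $z\in z_0+L$ we have $\|z\|_1\ge Y^\top z=Y^\top z_0\ge(1-\varepsilon/2)\|V\|_1$. □

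By the proof of Lemma 9, the theorem also covers the kernel and the row space of any matrix supplied with a tree decomposition of width $d$.

**Corollary 11.** *Suppose the equations of (1) are consistent, and let $\bar x,\bar s>0$ satisfy $\bar x_j\bar s_j=\mu$ for all $j$. Suppose some modification step satisfies both the primal and the dual equations while changing each $\bar x_j$ and $\bar s_j$ by at most a fraction $\delta$.*

*Then a linear rule gives such a step with fraction $\theta=O(\delta\sqrt n\log N)$, and Theorem 10(2) gives one with $\theta=(1+\varepsilon)\delta$. Whenever $\theta<1$, the full step leads to a strictly feasible point with*

$$(1-\theta)^2\mu\le x_js_j\le(1+\theta)^2\mu\qquad\text{for all }j.$$

*Proof.* Apply Theorem 10 to $\bar X^{-1}\ker A$ and to $\bar S^{-1}\operatorname{range}A^\top=(\bar S\ker A)^\perp$. Each variable is then multiplied by a number in $[1-\theta,1+\theta]$. □

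The starting point of [8] has equal complementarity products when its subproblems are solved exactly. The corollary repairs it whenever it can be repaired with a fixed margin $1-\delta>0$. The result lies in a wide neighbourhood of the central path, as used by long-step methods. We do not claim that it lies in the narrower neighbourhood $\mathcal N_2$ considered in [8].

When the variables are bounded, no starting point is needed.

**Theorem 12.** *In (1), replace $x\ge0$ by finite bounds $l\le x\le u$ with $l<u$. Let $f^*$ be the optimal value, and let $\varepsilon\in(0,1)$. After the preprocessing of Theorem 6, which depends only on $A$ and $u-l$, a further $\tilde O(Tn/\varepsilon)$ sweeps either establish infeasibility or return $x$ with*

$$Ax=b,\qquad l-\varepsilon(u-l)\le x\le u+\varepsilon(u-l),\qquad c^\top x\le f^*+\varepsilon\,|c|^\top(u-l).$$

*For any number of stages, the same result is obtained with total work $N\,\mathrm{poly}(n,\log N,1/\varepsilon)$ and parallel time $\mathrm{poly}(n,\log N,1/\varepsilon)$.*

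*Proof.* Shift and scale the variables so that the bounds read $\|z\|_\infty\le1$. If the equations are inconsistent, stop. Otherwise they read $z\in z_0+L$.

Up to a constant, the cost is $g^\top z$ with $\|g\|_1=\frac12|c|^\top(u-l)$. Put $\hat g=g/\|g\|_1$, or $\hat g=0$ if $g=0$. Define

$$z(y)=(I-P)z_0+3\sqrt n\,\Phi y,\qquad\varphi_t(y)=\max\{\|z(y)\|_\infty-1,\ \hat g^\top z(y)-t\}.$$

Every $z(y)$ satisfies the equations. By Theorem 6, $\varphi_t$ is a maximum of affine functions whose gradients have $\ell_1$ norm at most $3Tn$. Proposition 1 minimises it over $\|y\|_\infty\le1$ to accuracy $\varepsilon$ in $\tilde O(Tn/\varepsilon)$ sweeps. Call $t$ *accepted* if the returned point has $\varphi_t(y)\le\varepsilon$.

If there is an optimal point $z^*$, then (8) gives $z^*=z(y)$ for $y=Qz^*/(3\sqrt n)$, and $\|y\|_\infty\le1$. Hence every $t\ge\hat g^\top z^*$ is accepted. In particular, if $t=1$ is rejected, the problem is infeasible.

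Otherwise, bisection on $[-1,1]$ takes $O(\log(2/\varepsilon))$ trials to find an accepted $t$ that either equals $-1$ or lies at most $\varepsilon$ above a rejected value. Its point satisfies $\|z(y)\|_\infty\le1+\varepsilon$. If the problem is feasible, it also satisfies $\hat g^\top z(y)\le\hat g^\top z^*+2\varepsilon$. Undoing the scaling gives the stated inequalities, with $f^*=+\infty$ in the infeasible case.

For the last assertion, apply Lemma 9 first. □

The bound on the violation holds at every node, however small its probability. The recourse need not be complete, and the feasible set may have empty interior. One preprocessing serves all right-hand sides, costs and probabilities.

## 6 Conclusions and future research

The worst-case loss of the best linear rule for the primal modification step is $\Theta(T\sqrt n)$. It is independent of the number of scenarios and of the conditioning of the data. A rule of this order can be computed by decomposition, in a number of sweeps logarithmic in the size of the tree. It gives warm starts whose success depends only on the size of the best repair, and a parallel method for problems with bounded variables.

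The results are theoretical, and we have not implemented the scheme. The exponents in the preprocessing bound are large, and we have not tried to reduce them. The dependence on $1/\varepsilon$ is polynomial, so we do not improve the bounds for solving (1) to high accuracy.

Two questions seem most relevant in practice. The first is whether the diagonal weights of Theorem 7 can be computed in few sweeps, since an existing IPM code could use them directly. The second is whether the designs can be updated cheaply as the scaling changes from one iteration to the next.
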